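\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\mathbf{i}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hH}{\hat H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{The Cost of a Fixed Seed: Nearly Tight Worst-Case Bounds for
Gaussian-Sketched Iterative Least Squares Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized least squares solvers are usually analyzed under the assumption that
the problem is independent of the sketches. This can fail when the seed is
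public or is reused inside an outer algorithm. We determine, up to logarithmic
factors, the cost of dropping the assumption for column-space descent with
$n\times p$ Gaussian sketches, where $n$ is large and $p\le n/8$, on problems of
full column rank. Let $K$ be the tail condition number, for which $O(K)$
matrix-vector products halve the error when the seed is fresh. With high
probability, a single seed halves the error on all problems simultaneously
within $O(K+np+K^{1/3}n^{4/3})$ products, up to factors polylogarithmic in $n$
and the condition number. Conversely, for each bound on $K$ above a constant
multiple of $n$, most seeds admit a problem that needs this order of products.
A fixed seed therefore costs only a constant factor once $K$ exceeds $n^2$ by a
logarithmic factor, and can cost a factor $(n^2/K)^{2/3}$ below $n^2$. Both
bounds extend to a random choice among several public seeds. Finally, the moving
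average of sketched gradients used for stopping can be arbitrarily misleading
over windows of up to $n^2/20$ products. Over windows longer than $n^2$ by a
logarithmic factor, it bounds the median squared gradient norm, up to a
constant, on all problems.
\end{abstract}

\noindent\textbf{Key words.} random sketching, least squares, iterative methods,
sketch-and-project, worst-case complexity, stopping criterion

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F20, 60B20, 68W20

\section{Introduction}\label{sec:intro}

Large least squares problems often arise as subproblems of an outer algorithm,
such as incremental 4D-Var \cite{courtier}. When the matrix is too large to
store and its transpose is expensive to apply, an attractive solver repeatedly
minimizes the objective over a random subspace of small dimension $p$
\cite{gower,lorenz,pritchard}. Pritchard and Patel \cite{pritchard} argued that
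the main obstacle to using this solver inside an application is the uncertainty
that its randomness creates. They proposed to track and stop it with a moving
average of sketched gradient norms, at a risk chosen by the user.

Their guarantees, like the usual convergence rates, hold for a problem that is
fixed before the sketches are drawn. Unfortunately, this is not always how a
solver is used. For reproducibility, the seed may be written into the code. If
it is reset for each inner solve, then every subproblem after the first is a
function of the sketches that will be used to solve it. If it is public, then
the input can be chosen against it. We therefore ask whether the uncertainty can
be removed altogether: \emph{does one draw of the sketches work for every
problem, and at what cost?}

In this work, we answer this question for Gaussian sketches with $p\le n/8$ and
problems of full column rank with a large number $n$ of unknowns. Let
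$h_1\ge\dots\ge h_n>0$ be the eigenvalues of the normal matrix, and set
\begin{equation}\label{eq:K}
K=\frac{1}{h_n}\sum_{i>p/2}h_i,\qquad
\ell=\log\Big(\frac{1}{h_n}\sum_{i=1}^n h_i\Big).
\end{equation}
With a fresh seed, $O(K)$ matrix-vector products halve the optimality gap; rates
governed by the spectral tail in this way are due to Derezi\'nski and Rebrova
\cite{derezinski}. Now suppose that $M$ seeds are published, the problem is
chosen afterwards, and the solver picks one of the seeds at random. We show that
the worst-case number of products has order
\begin{equation}\label{eq:law}
K+\frac{np}{M}+K^{1/3}\Big(\frac{n^2}{M}\Big)^{2/3}.
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) loses at most $\ell^2$ on the last two
terms and holds with probability at least $1-e^{-n}$. The lower bound
(Theorem~\ref{thm:lower}) loses only a constant. It holds with probability at
least $0.9$, for each bound on $K$ above a constant multiple of $n$.

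For one seed, \eqref{eq:law} exhibits a threshold. If $K\ge n^2\ell$, the fixed
seed attains the fresh-seed bound up to a constant. If $K$ has order $n$, it can
need order $n^{5/3}$ products where a fresh seed needs order $n$. The loss
disappears when $M\ge 2n\ell$, that is, with about $\log_2(n\ell)$ private random
bits. We also show that a window of $n^2$ products, up to a logarithmic factor,
is what the moving average of \cite{pritchard} needs to be reliable on every
problem (Theorems~\ref{thm:fool} and~\ref{thm:track}).

The closest earlier results treat products of projections in a prescribed order.
The pathwise analysis of \cite{patel,pritchard} gives contraction factors that
are not explicit. Bounds for one sweep \cite{oswald,sunye,gaitonde} apply to
sequences that are fixed in advance, but can lose a factor $n^2$ against random
sampling. Sun and Ye \cite{sunye} showed that this loss occurs for cyclic
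coordinate descent. Oswald and Zhou \cite{oswaldzhou} studied a single
reordering that is chosen after the matrix. In another direction, a fixed linear
sketch can be attacked through its kernel \cite{hardt,cohen}, and adversaries who
see all random bits are studied in \cite{ajtai}. Our sketches span $\R^n$ many
times over, so they have no common kernel.

We borrow several ideas. Covering arguments that turn a guarantee for each input
into a guarantee for all inputs are standard \cite{baraniuk}, as is sampling from
a short list of seeds \cite{newman}. Covering all matrices accounts for an
overhead of $n^2\ell$ products. To go below it, we cover only a low-rank part of
the matrix and control the rest deterministically, using triangular truncation
as in \cite{oswald}. Our hard problem contains a slow rotation, as do the cyclic
examples of \cite{sunye,oswaldzhou}. Here, however, the rotation has to be fitted
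to sketches that never repeat.

In Section~\ref{sec:notation}, we collect notation.
In Section~\ref{sec:problem}, we state the problem and the algorithm.
In Section~\ref{sec:upper}, we prove convergence on all problems.
In Section~\ref{sec:lower}, we construct the hard problems.
In Section~\ref{sec:track}, we treat tracking and stopping.
In Section~\ref{sec:con}, we discuss what remains open.

\section{Notation}\label{sec:notation}

Throughout, $n$ exceeds a sufficiently large absolute constant and
$1\le p\le n/8$. The letters $c$ and $C$ denote positive absolute constants that
may change from line to line. The Gaussian estimates (G1)--(G5) are stated in
Appendix~\ref{app:gauss}.

\begin{center}
\begin{tabular}{lp{11.3cm}}\toprule
\textbf{Symbol}&\textbf{Description}\\\midrule
$H$ & The normal matrix $A^\top BA$, with eigenvalues $h_1\ge\dots\ge h_n>0$.\\
$K,\ \ell$ & The quantities in \eqref{eq:K}. Note that $n/2\le K\le e^\ell$ and $\ell\ge\log n$.\\
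$\|\cdot\|,\ \|\cdot\|_F$ & The Euclidean or spectral norm, and the Frobenius norm.\\
$\|x\|_H$ & The quantity $(x^\top Hx)^{1/2}$.\\
$S_k$ & An $n\times p$ matrix with independent standard normal entries.\\
$P_k$ & The projection onto $\col(S_k)$ that is orthogonal for the $H$ inner product.\\
$e_k,\ g_k$ & The error $x_k-x_*$ and the gradient $A^\top B(Ax_k-b)=He_k$.\\
$\tilde g_k$ & The sketched gradient $p^{-1/2}S_{k+1}^\top g_k$.\\
$\tilde\rho_k^\lambda$ & The moving average $\lambda^{-1}\sum_{i=k-\lambda+1}^k\|\tilde g_i\|^2$.\\
$\one,\ \unit_a$ & The vector of ones and the $a$th standard basis vector.\\
\bottomrule
\end{tabular}
\end{center}

\section{Problem Formulation \& Algorithm}\label{sec:problem}

We minimize $f(x)=\|Ax-b\|_B^2$, where $A\in\R^{m\times n}$ has full column rank,
$B$ is positive definite, and the system may be inconsistent. If $x_*$ is the
minimizer, then $f(x_k)-f(x_*)=\|e_k\|_H^2$. The solver of \cite{pritchard} is
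\begin{equation}\label{eq:iter}
x_k=x_{k-1}-S_ku_k,\qquad u_k=(S_k^\top HS_k)^{-1}S_k^\top g_{k-1}.
\end{equation}
An iteration forms $AS_k$, so we count $T$ iterations as $pT$ products. From
\eqref{eq:iter},
\begin{equation}\label{eq:basic}
e_k=(I-P_k)e_{k-1},\qquad S_k^\top g_k=0,\qquad
\|e_{k-1}\|_H^2-\|e_k\|_H^2=\|S_ku_k\|_H^2.
\end{equation}

A \emph{seed} is an infinite sequence $S_1,S_2,\dots$ of independent sketches.
Choices are made in the following order.
\begin{enumerate}
\item A list of $M\ge1$ independent seeds is drawn and published.
\item A \emph{problem} $(A,B,b,x_0)$ is chosen with full knowledge of the list.
\item The solver picks one seed uniformly at random and runs \eqref{eq:iter}.
\end{enumerate}
When $M=1$, the solver is deterministic. The probabilities in our theorems refer
to the first step. We describe the third step by the fraction of seeds that
succeed.

The errors depend on the problem only through $(H,e_0)$, and they are unchanged
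when $H$ is rescaled. Every pair with $H\succ0$ occurs: take $A=H^{1/2}$, $B=I$,
$x_0=0$ and $b=-Ae_0$. We therefore identify a problem with its pair.

\begin{remark}
For a system of full row rank, the block Gaussian Kaczmarz method started at
zero is \eqref{eq:iter} with $H=AA^\top$, after the substitution $x=A^\top y$.
Our convergence bounds apply to it as well.
\end{remark}

\section{Convergence on All Problems Simultaneously}\label{sec:upper}

We cannot condition on $H$, since it depends on the sketches. Instead, we
approximate it by a \emph{model} $\hH$ from a finite family. We first show that a
damped iteration makes progress on a fixed model, except with exponentially small
probability (Section~\ref{sub:model}). We then transfer this progress to the true
iteration by a deterministic comparison (Section~\ref{sub:compare}). Finally, we
balance the size of the family against the loss in the comparison
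(Section~\ref{sub:cover}).

\subsection{Progress on a Fixed Model}\label{sub:model}

Consider a \emph{segment} of $\tau$ consecutive sketches, renumbered as
$\bS=[S_1,\dots,S_\tau]$. It has $w=\tau p$ columns. Given $\hH\succ0$ and
$\nu>0$, the damped iteration is
\begin{equation}\label{eq:damped}
\hat e_k=\hat e_{k-1}-S_k\hat u_k,\qquad
\hat u_k=(S_k^\top\hH S_k+\nu I)^{-1}S_k^\top\hH\hat e_{k-1}.
\end{equation}
It satisfies $S_k^\top\hH\hat e_k=\nu\hat u_k$. Hence its total decrease is
\begin{equation}\label{eq:Ehat}
\hat E(\hat e_0):=\|\hat e_0\|_{\hH}^2-\|\hat e_\tau\|_{\hH}^2
=\sum_{k=1}^\tau\big(\|S_k\hat u_k\|_{\hH}^2+2\nu\|\hat u_k\|^2\big).
\end{equation}

\begin{lemma}\label{lem:model}
There is a constant $C_0\ge2$ with the following property. Let $\bar K\ge n$, and
let $w$ be the least multiple of $p$ that is at least $C_0n\log(2\bar K/n)$. Fix
$0<\nu\le2\bar K$ and $\hH\succeq I/2$ whose eigenvalues
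$\hat h_1\ge\dots\ge\hat h_n$ satisfy $\sum_{i>p/2}\hat h_i\le\bar K$. With
probability at least $1-e^{-w}$,
\begin{equation}\label{eq:modelprogress}
\hat E(\hat e_0)\ge c\,\frac{w}{\bar K}\,\|\hat e_0\|_{\hH}^2
\quad\text{for all }\hat e_0\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
We begin with one step, with sketch $S$, from a fixed $y$ with $\|y\|_{\hH}=1$.
Put $g=\hH y$. By \eqref{eq:damped} and \eqref{eq:Ehat}, the decrease is at least
\begin{equation}\label{eq:onestep}
g^\top S(S^\top\hH S+\nu I)^{-1}S^\top g
=\max_{u\ne0}\frac{(g^\top Su)^2}{\|Su\|_{\hH}^2+\nu\|u\|^2}.
\end{equation}
The matrix $\hH-gg^\top$ lies between $0$ and $\hH$, and it annihilates $y$. Split
it as $H'+H''$, where $H'$ retains its $j=\lfloor3p/4\rfloor$ largest eigenvalues.
Then
\[
\tr H''\le\bar K,\qquad
\|H''\|\le\frac{\bar K}{j+1-\lfloor p/2\rfloor}\le\frac{4\bar K}{p}.
\]
By (G1), $S^\top H''S\preceq121\bar KI$ except with probability $e^{-8p}$.

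The space $\mathcal U=\ker(H'S)$ has dimension at least $p/4$. It is determined by
the components of the columns of $S$ orthogonal to $y$. Given these components,
$S^\top g$ is a constant vector plus $\|y\|^{-1}$ times a standard Gaussian vector,
and $\|y\|^2\le2$. By (G4), its projection onto $\mathcal U$ has squared norm
$t\ge cp$ except with probability $e^{-8p}$. Take $u$ along this projection. Then
\eqref{eq:onestep} is at least $t/(t+123\bar K)\ge c_1p/\bar K$ for a constant
$c_1>0$.

Now fix $\hat e_0$ with $\|\hat e_0\|_{\hH}=1$. Given the past, each step multiplies
the squared norm by at most $1-c_1p/\bar K$, except with probability $e^{-7p}$. The
probability that at least half of the steps fail is at most
$2^\tau e^{-7w/2}\le e^{-2w}$. Otherwise,
\[
\hat E(\hat e_0)\ge1-e^{-c_1w/(2\bar K)}\ge\alpha:=c_2\min\{1,w/\bar K\},
\]
where $c_2\in(0,1)$ does not depend on $C_0$.

By \eqref{eq:Ehat}, $\hat E^{1/2}$ is a seminorm bounded by $\|\cdot\|_{\hH}$. Take a
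$\sqrt\alpha/2$-net of the unit sphere of this norm. Since $w\ge n$, the net needs
at most $(1+4/\sqrt\alpha)^n\le(25\bar K/(c_2n))^{n/2}$ points, which is at most
$e^w$ if $C_0$ is large. A union bound gives $\hat E\ge\alpha/4$ on the whole
sphere. As $w\le C\bar K$, this proves \eqref{eq:modelprogress}.
\end{proof}

\subsection{Comparison with the True Iteration}\label{sub:compare}

We next show that the true iteration cannot make much less progress than the
damped one. Call a sketch \emph{regular} if $S_k^\top\hH S_k\succeq\nu I$, and
\emph{flat} otherwise. At a flat sketch, $u_k$ may be very large even though the
step decreases the objective very little, so these sketches need separate
treatment.

\begin{lemma}\label{lem:compare}
Suppose that $\hH\succ0$, that $0\preceq H-\hH\preceq\theta I$, and that the segment
has at most $\phi$ flat sketches. Put $\chi=\theta\|\bS\|^2/\nu$ and
$E=\|e_0\|_H^2-\|e_\tau\|_H^2$. Then
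\[
\hat E(\hH^{-1}g_0)\le C\big(1+\phi+\chi\log(2\tau)\big)^2E.
\]
\end{lemma}

\begin{proof}
Start \eqref{eq:damped} at $\hH^{-1}g_0$. The two iterations satisfy
\[
S_k^\top\Big(g_0-H\sum_{i\le k}S_iu_i\Big)=0,\qquad
S_k^\top\Big(g_0-\hH\sum_{i\le k}S_i\hat u_i\Big)=\nu\hat u_k.
\]
Let $u_k'=u_k$ at regular sketches and $u_k'=0$ at flat ones. Since $\hH\preceq H$,
\eqref{eq:basic} gives
\begin{equation}\label{eq:budget}
\nu\sum_k\|u_k'\|^2\le\sum_k\|S_ku_k'\|_{\hH}^2\le E,\qquad
\sum_{i\text{ flat}}\|S_iu_i\|_H\le\sqrt{\phi E}.
\end{equation}
Put $D=H-\hH$, $z_k=\hat u_k-u_k'$ and $Z_k=\sum_{i\le k}S_iz_i$. Subtracting the
equations of the two iterations,
\begin{equation}\label{eq:diff}
\nu z_k+S_k^\top\hH Z_k=S_k^\top\hH\sum_{i\le k,\ i\text{ flat}}S_iu_i+d_k,\qquad
d_k:=S_k^\top D\sum_{i\le k}S_iu_i-\nu u_k'.
\end{equation}

We first bound $d=(d_1,\dots,d_\tau)$. The regular indices $i$ contribute the block
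lower triangular part of $\bS^\top D\bS$ applied to $u'$. By repeated bisection of
$\{1,\dots,\tau\}$, this part is a sum of $1+\lceil\log_2\tau\rceil$ matrices. Each
consists of submatrices of $\bS^\top D\bS$ on disjoint rows and disjoint columns,
so each has norm at most $\theta\|\bS\|^2$. A flat index $i$ contributes a vector of
norm at most $\|\bS\|\sqrt\theta\,\|S_iu_i\|_H$, because
$D^2\preceq\theta D\preceq\theta H$. With \eqref{eq:budget},
\begin{equation}\label{eq:d}
\|d\|/\sqrt\nu\le\big((1+\lceil\log_2\tau\rceil)\chi+\sqrt{\phi\chi}+1\big)\sqrt E.
\end{equation}

Next, multiply \eqref{eq:diff} by $2z_k^\top$ and sum over $k\le j$. This gives
\[
2\nu\sum_{k\le j}\|z_k\|^2+\sum_{k\le j}\|S_kz_k\|_{\hH}^2+\|Z_j\|_{\hH}^2
=2\sum_{i\le j,\ i\text{ flat}}(Z_j-Z_{i-1})^\top\hH S_iu_i+2\sum_{k\le j}z_k^\top d_k.
\]
Let $Z_*=\max_j\|Z_j\|_{\hH}$. Using \eqref{eq:budget} and
$2z_k^\top d_k\le\nu\|z_k\|^2+\|d_k\|^2/\nu$, we obtain, for every $j$,
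\[
\sum_{k\le j}\big(\nu\|z_k\|^2+\|S_kz_k\|_{\hH}^2\big)+\|Z_j\|_{\hH}^2
\le R:=4Z_*\sqrt{\phi E}+\|d\|^2/\nu.
\]
In particular, $Z_*^2\le R$. Thus $R\le R/2+8\phi E+\|d\|^2/\nu$, that is,
$R\le16\phi E+2\|d\|^2/\nu$. Finally, substitute $\hat u=z+u'$ in \eqref{eq:Ehat} and
use \eqref{eq:budget} to get $\hat E\le4R+6E$. The result follows from \eqref{eq:d}.
\end{proof}

\subsection{Covering the Problems}\label{sub:cover}

We now choose models that retain only $r$ eigenvectors of $H$. Their number is
exponential in $nr\ell$, while the loss in Lemma~\ref{lem:compare} is about
$(n/r)^2$.

\begin{lemma}\label{lem:cover}
With probability at least $1-e^{-n}$, the following holds for every problem, every
integer $r\in[2p,n]$, and every $T$ with $pT\ge C(K+nr\ell/M)$. At least three
quarters of the seeds satisfy
\[
\|e_T\|_H^2\le\exp\Big(-\frac{c\,pT}{\Lambda_rK}\Big)\|e_0\|_H^2,\qquad
\Lambda_r=\begin{cases}n^2\ell^4/r^2,&r<n,\\1,&r=n.\end{cases}
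\]
\end{lemma}

\begin{proof}
\emph{The models.} For an integer $q\ge\log n$, put $\eta=e^{-3q}$. Take an
$\eta e^{-q/2}/2$-net of the ball $\{F\in\R^{n\times r}:\|F\|_F\le e^{q/2}\}$ with at
most $(1+4e^{4q})^{nr}\le e^{5nrq}$ points. To a net point $\hat F$, associate
\[
\hH=(1-\eta)I+\hat F\hat F^\top,\qquad\nu=\delta r\hat h_r,\qquad
(\delta,\zeta)=\begin{cases}(e^{-4}/30,\ r),&r<n,\\(e^{-q}/30,\ nq/4),&r=n.\end{cases}
\]
Let $\bar K$ range over the numbers $n,2n,4n,\dots$ that are at most $2e^q$. There
are at most $2q$ of them. Retain the tuples $(q,r,\hat F,\bar K)$ that satisfy the
hypotheses of Lemma~\ref{lem:model}. For each tuple, cut every seed into segments
of $w$ columns, with $w$ as in that lemma.

\emph{Good segments.} Call a segment \emph{good} for a tuple if
\eqref{eq:modelprogress} holds, $\|\bS\|^2\le12w$, and at most $2w/\zeta$ of its
sketches are flat. By Lemma~\ref{lem:model} and (G1), each of the first two
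conditions fails with probability at most $e^{-w}$. For the third, let $U$ hold
the leading $r$ eigenvectors of $\hH$. Then
$S_k^\top\hH S_k\succeq\hat h_rS_k^\top UU^\top S_k$. By (G3), a sketch is flat with
probability at most $(30\delta)^{r/4}=e^{-\zeta}$. The third condition therefore
fails with probability at most $2^\tau e^{-2w}\le e^{-w}$.

Segments are independent, and each is bad with probability at most $e^{-w/2}$.
Consider the first $J$ segments of each seed. More than one eighth of these $MJ$
segments are bad with probability at most $2^{MJ}e^{-MJw/16}\le e^{-MJw/32}$.
Summing over all tuples and all $J$ with $MJw\ge256nrq$ gives at most
$\sum_{q,r}4qe^{-3nrq}\le e^{-n}$. Outside this event, for every such tuple and $J$,
at least three quarters of the seeds have $J/2$ or more good segments among their
first $J$.

\emph{The model of a given problem.} Rescale so that $h_n=1$, and take
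$q=\lceil\ell\rceil$ and $\bar K\in[K,2K]$. Let $FF^\top$ be the part of $H-I$ that
belongs to its $r$ largest eigenvalues, and let $\hat F$ be a net point nearest to
$F$. Then $\|FF^\top-\hat F\hat F^\top\|\le\eta$, so
\[
0\preceq H-\hH\preceq\theta I\quad\text{with }\theta=h_r-1+2\eta,\qquad
h_r/2\le\hat h_r\le h_r.
\]
The tuple was retained, since $I/2\preceq\hH\preceq H$ and
$\nu\le rh_r\le2(r-\lfloor p/2\rfloor)h_r\le2K$.

We have $w\le C\min\{K,n\ell\}$ and $\log(2\tau)\le C\ell$. Apply
Lemma~\ref{lem:compare} to a good segment, with $\phi=2w/\zeta$. If $r<n$, then
$\theta\le h_r$, so $\phi$ and $\chi$ are at most $Cw/r$. If $r=n$, then
$\theta=2e^{-3q}$, so $\phi\le C$ and $\chi\le Cqe^{-2q}$. In both cases the factor in
that lemma is at most $C\Lambda_r$. If $g$ is the gradient at the start of the
segment, then \eqref{eq:modelprogress} and $\hH\preceq H$ give
\[
E\ge\frac{cw}{\Lambda_rK}\,g^\top\hH^{-1}g\ge\frac{cw}{\Lambda_rK}\,g^\top H^{-1}g.
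\]
Thus a good segment multiplies the optimality gap by at most
$1-cw/(\Lambda_rK)$, and no segment increases it. To finish, take
$J=\lfloor pT/w\rfloor$. The hypothesis on $T$ ensures that $Jw\ge pT/2$ and
$MJw\ge256nrq$.
\end{proof}

Optimizing over $r$ gives our first main result.

\begin{theorem}\label{thm:upper}
With probability at least $1-e^{-n}$, a list of $M$ Gaussian seeds has the
following property. For every problem of full column rank and every
$\epsilon\in(0,1/2]$, put $W=K\log(1/\epsilon)$. If
\[
pT\ge C\left(W+\min\left\{\frac{n^2\ell}{M},\
\frac{np\,\ell}{M}+\ell^2\,W^{1/3}\Big(\frac{n^2}{M}\Big)^{2/3}\right\}\right),
\]
then at least three quarters of the seeds give
$f(x_T)-f(x_*)\le\epsilon\,(f(x_0)-f(x_*))$. For $M=1$, the single seed does so on
every problem.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cover}, it suffices that $pT\ge C(\Lambda_rW+nr\ell/M)$ for some
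$r\in[2p,n]$. The choice $r=n$ gives the first entry of the minimum. For the
second, let $r_*=\max\{2p,\lceil\ell(WnM)^{1/3}\rceil\}$. Then $nr_*\ell/M$ is at most
a constant times the second entry. If $r_*<n$, the same is true of
$\Lambda_{r_*}W$, and we take $r=r_*$. If $r_*\ge n$, we take $r=n$.
\end{proof}

\section{Hard Problems for a Known Seed}\label{sec:lower}

We now show that all three terms of \eqref{eq:law} are necessary. The iterates are
complicated functions of $H$, so we do not try to compute them. Instead, we
prescribe a path and choose $H$ so that the iterates follow it. We first give the
estimate that permits this and use it for the first two terms
(Section~\ref{sub:shadow}). We then treat the third term
(Section~\ref{sub:rotate}).

\subsection{Following a Prescribed Path}\label{sub:shadow}

The next lemma uses the Pythagorean argument familiar from union bounds for
sequences of projections \cite{gao}.

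\begin{lemma}\label{lem:shadow}
If $y_k-y_{k-1}\in\col(S_k)$ for $k=1,\dots,T$, then
\[
\|e_T-y_T\|_H^2\le\|e_0-y_0\|_H^2+\sum_{k=1}^T\|P_ky_k\|_H^2.
\]
\end{lemma}

\begin{proof}
We have $e_k-y_k=(I-P_k)(e_{k-1}-y_{k-1})-P_ky_k$, and the two terms are orthogonal
for the $H$ inner product.
\end{proof}

We call the sum in Lemma~\ref{lem:shadow} the \emph{defect} of the path. Its terms
are
\begin{equation}\label{eq:defect}
\|P_ky_k\|_H^2=(S_k^\top Hy_k)^\top(S_k^\top HS_k)^{-1}(S_k^\top Hy_k).
\end{equation}
We use Markov's inequality in the following form. If $M$ nonnegative variables
have means at most $\delta$, then with probability at least $0.95$, at least three
quarters of them are at most $80\delta$.

\begin{lemma}\label{lem:easy}
In each case below, $\|e_T-e_0\|_H\le\|e_0\|_H/4$ for the stated seeds.
\begin{enumerate}
\item[(a)] For $K_0\ge n$, there is a problem with $e^\ell\le K_0$ such that, for any
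fixed $T\le cK_0/p$, the inequality holds for at least three quarters of the seeds
with probability at least $0.95$.
\item[(b)] If $p\ge2M$, then for any $M$ sequences of full-rank sketches there are a
problem with $K\le n$ and $e^\ell\le n^2$, and a $T$ with $pT\ge np/(32M)$, such that
the inequality holds for all of the sequences.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the constant path $y_k=e_0$ in both cases.

(a) Let $H=\operatorname{diag}(1,K_0/n,\dots,K_0/n)$ and $e_0=\unit_1$. Let $a^\top$ be
the first row of $S_k$, and let $S'$ hold the other rows. By \eqref{eq:defect},
$\|P_ke_0\|_H^2\le(n/K_0)\,a^\top(S'^\top S')^{-1}a$. The inverse Wishart matrix
$(S'^\top S')^{-1}$ has mean $I/(n-p-2)$. Hence the expected defect is at most
$2pT/K_0$, and Markov's inequality applies.

(b) From the start of each sequence, take $\lfloor p/(2M)\rfloor$ groups of
$\lfloor n/(4p)\rfloor$ consecutive sketches. They cover $T\le n/8$ iterations, with
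$pT\ge np/(32M)$. For each group, let $\Pi$ be the orthogonal projection onto the
complement of its columns. It has rank at least $3n/4$. By (G1) and (G2), a
uniformly random unit vector $e_0$ has $\|\Pi e_0\|\ge1/2$ except with probability
$2e^{-cn}$. There are at most $p/2$ groups, so one $e_0$ works for all of them.

For each group, put $v=e_0-\Pi e_0/\|\Pi e_0\|^2$. Then $v\perp e_0$, $\|v\|^2\le3$, and
$e_0-v$ is orthogonal to the columns of the group. Let $H$ equal $6n$ on the span of
these vectors $v$, and $1$ on its orthogonal complement. Then $K\le n$,
$\tr H\le n^2$, and $H(e_0-v/(6n))=e_0-v$. For a sketch in the group of $v$, it follows
that $P_ke_0=P_kv/(6n)$, so $\|P_ke_0\|_H^2\le1/(2n)$. The defect is at most $1/16$.
\end{proof}

\subsection{A Gradient That Avoids the Sketches}\label{sub:rotate}

For the third term, the gradient must stay nearly orthogonal to far more than $n$
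sketch columns. It must therefore keep moving, although the iterate hardly moves.
Our path is the random walk that adds up the sketch columns. We choose $H$ so that
this walk slowly turns the gradient away from each sketch as it arrives.

\begin{lemma}\label{lem:rotate}
There is a constant $C_2$ with the following property. Let $w$ be a multiple of $p$
with $\max\{2p,M\}\le w\le n/32$, and let $K_1>0$ satisfy
\[
\gamma:=\frac{n}{K_1}+\frac{w^3}{K_1nM}\le1.
\]
With probability at least $0.9$, there are a problem with $H\succeq I$ and
$\tr H\le C_2K_1$, and a $T$ with $pT\ge nw/(128M)$, such that at least three quarters
of the seeds satisfy $\|e_T-e_0\|_H^2\le C_2\gamma\|e_0\|_H^2$.
\end{lemma}

\begin{proof}
Put $L=\lfloor n/(32w)\rfloor$, $s=\lfloor w/M\rfloor$ and $\beta=K_1/w$. Then
$n/64\le Lw\le n/32$. Define $T$ by $pT=sLw$, so that $pT\ge nw/(128M)$. Divide the
first $pT$ columns of each seed into $s$ \emph{arcs}, and each arc into $L$
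\emph{cells} of $w$ consecutive columns.

\emph{The rotation.} Let $r=M(s+1)\le2w$, and give each seed $s+1$ consecutive
coordinates of $\R^r$. Over the arcs of a seed, a unit vector turns through these
coordinates in order. During one arc, it turns from some $\unit_a$ to $\unit_{a+1}$
in $L$ equal angles. We call $a$ and $a+1$ \emph{active} in the cells of that arc.
For a cell $\mathcal I$, let $\xi_{\mathcal I}$ and $\xi_{\mathcal I}^+$ be the values of the
vector at its start and end. Then
\begin{equation}\label{eq:xi}
\|\xi_{\mathcal I}^+-\xi_{\mathcal I}\|\le2/L,\qquad
|\xi_{\mathcal I}^\top(\xi_{\mathcal I}^+-\xi_{\mathcal I})|\le2/L^2.
\end{equation}

\emph{The path.} Let $G_{\mathcal I}\in\R^{n\times w}$ hold the columns of the cell, and
let $O\in\R^{w\times(w-1)}$ hold an orthonormal basis of $\one^\perp$. Write
\[
G_{\mathcal I}=\omega_{\mathcal I}\one^\top/\sqrt w+\Gamma_{\mathcal I}O^\top.
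\]
The vectors $\omega_{\mathcal I}$ and matrices $\Gamma_{\mathcal I}$ are independent and
standard Gaussian. Draw further independent standard Gaussian vectors
$\omega_0',\dots,\omega_M'$. It suffices to prove the probability bound jointly over
these and the seeds. Let $\Omega$ have all the $\omega_{\mathcal I}$ and $\omega_t'$ as
columns; there are $MsL+M+1\le n/8$ of them. Let $\mathcal D=\col(\Omega)$, and let $\Pi$
be the orthogonal projection onto $\mathcal D^\perp$. Let $\mathcal E_1$ be the event that
the singular values of $\Omega$ lie in $[\sqrt n/2,2\sqrt n]$. By (G1) and (G2), it
fails with probability at most $2e^{-cn}$.

Set $e_0=\omega_0'/\sqrt n$. The path of seed $t$ is
\[
y_0=e_0+\frac{\omega_t'}{\beta\sqrt n},\qquad y_k=y_{k-1}+\frac{S_k\one}{\beta n}.
\]
Let $y_{\mathcal I}$ be its value at the start of cell $\mathcal I$. Across this cell, the
path moves by $\sqrt w\,\omega_{\mathcal I}/(\beta n)$. Hence a point $y$ of the path at a
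cell boundary lies in $\mathcal D$, and $y-e_0$ is $\Omega$ times a deterministic vector
of squared norm at most $2s/(\beta^2n)$. Since $s/\beta^2\le\gamma$, we have
$\E\|y\|^2\le3$. On $\mathcal E_1$,
\begin{equation}\label{eq:drift}
1/2\le\|e_0\|\le2,\qquad\|y-e_0\|^2\le8\gamma.
\end{equation}

\emph{The matrix.} Let $V_1\in\R^{n\times r}$ have columns in $\mathcal D$ and satisfy
\[
V_1^\top\omega_0'=0,\qquad V_1^\top\omega_t'=\sqrt n\,\xi^{(t)},\qquad
V_1^\top\omega_{\mathcal I}=\frac{n}{\sqrt w}(\xi_{\mathcal I}^+-\xi_{\mathcal I}),
\]
where $\xi^{(t)}$ is the initial unit vector of seed $t$. By telescoping,
$\beta V_1^\top y$ equals the rotating unit vector at every cell boundary. Each row of
$\Omega^\top V_1$ has at most two nonzero entries. By \eqref{eq:xi}, each column has
squared norm at most $n+8n^2/(Lw)\le Cn$. Therefore $\|\Omega^\top V_1\|^2\le Cn$, and
$\|V_1\|\le C$ on $\mathcal E_1$. Put
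$z_{\mathcal I}=y_{\mathcal I}+V_1\xi_{\mathcal I}\in\mathcal D$. This vector depends only on
$\Omega$, and $\|z_{\mathcal I}\|\le C$ on $\mathcal E_1$.

Next, let the $a$th column of $V_2$ be the shortest $v_a\in\mathcal D^\perp$ such that
\begin{equation}\label{eq:V2}
\Gamma_{\mathcal I}^\top v_a=-(\xi_{\mathcal I})_a\,\Gamma_{\mathcal I}^\top z_{\mathcal I}
\quad\text{for every cell $\mathcal I$ in which $a$ is active.}
\end{equation}
Condition on $\Omega$ in $\mathcal E_1$. There are at most $2Lw\le n/16$ equations in a
space of dimension at least $7n/8$. By (G2) and (G1), except with probability
$2e^{-cn}$, the system has least singular value at least $\sqrt n/2$ and a right side
of norm at most $C\sqrt n$. In that case, $\|v_a\|\le C$.

Condition further on all the matrices $(I-\Pi)\Gamma_{\mathcal I}$, which fixes the right
sides. By rotation invariance, the direction of each nonzero $v_a$ is uniform in
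$\mathcal D^\perp$. Indices of equal parity are active in disjoint sets of cells, so
their directions are independent. Represent them as normalized Gaussian vectors.
By (G1) and (G2), the directions of each parity form a matrix of norm at most $C$,
except with probability $ne^{-cn}$.

Let $\mathcal E$ be the intersection of all these events with $\mathcal E_1$. Then
$\pr(\mathcal E)\ge0.95$. Define
\[
V=V_1+V_2,\qquad H=I+\beta VV^\top+\frac{K_1}{n}\Pi.
\]
On $\mathcal E$, we have $\|V\|\le C$, and hence $\tr H\le CK_1$. A sketch $S_k$ in cell
$\mathcal I$ satisfies $\Pi S_k=\Pi\Gamma_{\mathcal I}O_k^\top$, where $O_k$ consists of $p$
rows of $O$. Here $O_kO_k^\top=I-\one\one^\top/w\succeq I/2$. Also, $\Pi\Gamma_{\mathcal I}$
has least singular value at least $\sqrt n/2$ on $\mathcal E$. Consequently,
\begin{equation}\label{eq:stiff}
S_k^\top HS_k\succeq(K_1/8)I\quad\text{on }\mathcal E.
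\end{equation}

\emph{The gradient at the start of a cell.} Since $y_{\mathcal I}\in\mathcal D$, we have
$Hy_{\mathcal I}=y_{\mathcal I}+V\xi_{\mathcal I}=z_{\mathcal I}+V_2\xi_{\mathcal I}$. The unit
vector $\xi_{\mathcal I}$ is supported on active indices, so \eqref{eq:V2} gives
$\Gamma_{\mathcal I}^\top Hy_{\mathcal I}=0$. Thus
\[
\|G_{\mathcal I}^\top Hy_{\mathcal I}\|=|\omega_{\mathcal I}^\top z_{\mathcal I}|
=\Big|\omega_{\mathcal I}^\top y_{\mathcal I}
+\frac n{\sqrt w}\,\xi_{\mathcal I}^\top(\xi_{\mathcal I}^+-\xi_{\mathcal I})\Big|.
\]
The vectors $\omega_{\mathcal I}$ and $y_{\mathcal I}$ are independent. By \eqref{eq:xi},
\begin{equation}\label{eq:start}
\E\|G_{\mathcal I}^\top Hy_{\mathcal I}\|^2\le C(1+w^3/n^2).
\end{equation}

\emph{The motion inside a cell.} Let column $j$ of the cell belong to $S_k$. Then
$y_k-y_{\mathcal I}=G_{\mathcal I}\pi/(\beta n)$, where $\pi\in\{0,1\}^w$ marks the columns
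up to the end of $S_k$. We claim that
\begin{equation}\label{eq:inside}
\E\big[(\unit_j^\top G_{\mathcal I}^\top HG_{\mathcal I}\pi)^2\,1_{\mathcal E}\big]\le CK_1^2.
\end{equation}
Write $H=I+Z+\beta V_{\rm act}V_{\rm act}^\top$, where $V_{\rm act}$ holds the two
active columns of $V$. We bound the second moment for each of the three terms.

For the identity, (G5) gives at most $n^2+(w+1)n\le2K_1^2$.

The matrix $Z\succeq0$ is a function of $\Omega$ and of the matrices $\Gamma$ of other
cells, so it is independent of $\Gamma_{\mathcal I}$. Moreover, $Z\omega_{\mathcal I}=0$. Its
term is therefore
$(O^\top\unit_j)^\top\Gamma_{\mathcal I}^\top Z\Gamma_{\mathcal I}(O^\top\pi)$, where
$\|O^\top\unit_j\|\le1$, $\|O^\top\pi\|^2\le w$ and $|\unit_j^\top OO^\top\pi|\le1$. The event
$\mathcal E$ is contained in the event $\{\tr Z\le CK_1,\ \|Z\|\le C\beta\}$, which depends
only on $Z$. On the latter event, (G5) bounds the second moment given $Z$ by
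$(\tr Z)^2+(w+1)\|Z\|\tr Z\le CK_1^2$.

For an active index $a$, \eqref{eq:V2} gives
\[
G_{\mathcal I}^\top V\unit_a=\frac nw(\xi_{\mathcal I}^+-\xi_{\mathcal I})_a\one
+O\Gamma_{\mathcal I}^\top\big(V_1\unit_a-(\xi_{\mathcal I})_az_{\mathcal I}\big).
\]
Given $\Omega$ in $\mathcal E_1$, the entries of this vector are Gaussian with bounded
means and variances. The third term is $\beta$ times a sum of at most $2w$ products of
two such entries. Its second moment is at most $C\beta^2w^2=CK_1^2$. This proves
\eqref{eq:inside}.

\emph{The defect.} Since $K_1/(\beta n)=w/n$, \eqref{eq:start} and \eqref{eq:inside}
give
\[
\E\Big[\sum_{S_k\text{ in }\mathcal I}\|S_k^\top Hy_k\|^2\,1_{\mathcal E}\Big]\le C(1+w^3/n^2).
\]
Each seed has $sL\le n/M$ cells. By \eqref{eq:defect} and \eqref{eq:stiff}, its defect
times $1_{\mathcal E}$ has mean at most $C\gamma$. By Markov's inequality, with
probability at least $0.9$, the event $\mathcal E$ holds and at least three quarters of
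the seeds have defect at most $C\gamma$. For $y=y_0$ and $y=y_T$, \eqref{eq:drift} gives
$\|y-e_0\|_H^2=\|y-e_0\|^2+1/\beta\le9\gamma$. Since $\|e_0\|_H\ge1/2$,
Lemma~\ref{lem:shadow} completes the proof.
\end{proof}

Combining the three constructions gives our second main result.

\begin{theorem}\label{thm:lower}
Fix $M\ge1$ and $K_0\ge Cn$. With probability at least $0.9$, a list of $M$ Gaussian
seeds admits a problem of full column rank, with $K\le K_0$ and $\ell\le2\log K_0$, on
which at least three quarters of the seeds give
$f(x_T)-f(x_*)>\frac12(f(x_0)-f(x_*))$ for all $T$ with
\[
pT\le c\left(K_0+\frac{np}{M}+K_0^{1/3}\Big(\frac{n^2}{M}\Big)^{2/3}\right).
\]
\end{theorem}

\begin{proof}
If $\|e_T-e_0\|_H\le\|e_0\|_H/4$, then by monotonicity the gap stays at least $9/16$ of
its initial value through iteration $T$. It thus suffices to attain the largest of
the three terms up to a constant. Lemma~\ref{lem:easy}(a) attains the first.
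Lemma~\ref{lem:easy}(b) attains the second if $p\ge2M$, and otherwise the second is at
most $2n\le K_0$.

Let $K_1=K_0/C_2$ and $w_0=c_0(K_1nM)^{1/3}$, where $c_0^3=1/(32C_2)$. The third term is
a constant multiple of $nw_0/M$. If $w_0<2M$ or $w_0>n/32$, it is at most $CK_0$. If
$w_0<4p$, it is at most $Cnp/M$. In the remaining case, choose a multiple $w$ of $p$ in
$[w_0/2,w_0]$. We may assume that $C_2\ge1$. When $K_0\ge32C_2^2n$, we have
$C_2\gamma\le1/16$, and Lemma~\ref{lem:rotate} attains the third term.
\end{proof}

The two theorems locate the number of seeds at which publishing them stops
mattering.

\begin{corollary}\label{cor:threshold}
On the event of Theorem~\ref{thm:upper}, every problem with $KM\ge n^2\ell$ has its gap
halved within $CK$ products by at least three quarters of the seeds. This includes
every problem with $2n\ell\le M$. Conversely, for each $K_0\ge Cn$, with probability at
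least $0.9$, some problem with $K\le K_0$ requires more than
$cK_0\,(n^2/(K_0M))^{2/3}$ products for at least three quarters of the seeds.
\end{corollary}

\section{Validity of Tracking and Stopping}\label{sec:track}

We finally return to the moving average $\tilde\rho_k^\lambda$ of \cite{pritchard}, with
$M=1$. A stopping rule relies on the true gradients being small whenever this
average is small. We first show that this can fail completely for short windows.
There is no conflict with \cite{pritchard}, where the problem is independent of the
seed.

\begin{theorem}\label{thm:fool}
Let $\lambda p\le n^2/20$. For almost every Gaussian seed and every $\epsilon>0$, there is
a problem of full column rank with $\|g_i\|\ge1$ and $\|\tilde g_i\|\le\epsilon$ for all
$0\le i<\lambda$.
\end{theorem}

\begin{proof}
Divide the start of the seed into $r=\lfloor n/2\rfloor$ groups of $\lfloor n/(4p)\rfloor$
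sketches. They contain at least $n^2/20$ columns. Let $s_a$ be the first column of
group $a$. For $a=0,\dots,r$, choose $z_a$ such that $s_j^\top z_a=\epsilon$ for $j>a$ and
$s_j^\top z_a=0$ for $j\le a$. Require also that $z_a$ be orthogonal to the other columns
of group $a$ and of the first sketch of group $a+1$, when these exist. These
conditions involve fewer than $n$ distinct Gaussian columns. Hence they can almost
surely be met with $\|z_a\|\ge1$.

Put $d_a=z_{a-1}-z_a$, so that $s_j^\top d_a$ is $\epsilon$ for $j=a$ and zero otherwise. Let
$\Pi$ be the orthogonal projection onto $\{s_1,\dots,s_r\}^\perp$, and define
\[
H=\Pi+\epsilon^{-1}\sum_{a=1}^rd_ad_a^\top,\qquad e_0=H^{-1}z_0.
\]
A null vector of $H$ lies in the span of the $s_a$ and is orthogonal to every $d_a$, so
it is zero. Thus $H\succ0$. Moreover, $Hs_a=d_a$. By induction, the first step in group
$a$ has $u_k=\unit_1$ and changes the gradient from $z_{a-1}$ to $z_a$, and the other steps
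in the group are zero. Each sketched gradient is either $\epsilon\,\unit_1/\sqrt p$ or
zero.
\end{proof}

For longer windows, a direct covering argument restores the guarantee on all
problems.

\begin{theorem}\label{thm:track}
With probability at least $1-e^{-n}$, a Gaussian seed has the following property. For
every problem of full column rank, and all $k$ and $\lambda\le k+1$ with
$\lambda p\ge Cn^2(\ell+\log(k+1))$, at least half of the indices $i\in(k-\lambda,k]$ satisfy
$\|g_i\|^2\le C\tilde\rho_k^\lambda$. In particular,
$f(x_k)-f(x_*)\le C\tilde\rho_k^\lambda/h_n$.
\end{theorem}

\begin{proof}
Fix $k$, $\lambda\le k+1$ and an integer $Q\ge\max\{n,k+1\}$ with $\lambda p\ge33n^2\log Q$. We
prove the claim for all $I\preceq H\preceq QI$, except with probability $Q^{-n/4}$. This
suffices: a problem is covered, after rescaling, by $Q=\lceil\max\{e^\ell,k+1\}\rceil$, and
$\sum_{Q\ge n}Q^{2-n/4}\le e^{-n}$.

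Renumber the window so that its gradients are $g_0,\dots,g_{\lambda-1}$ and its sketches are
$S_1,\dots,S_\lambda$. Write $\tilde\rho$ for its average. The case $g_0=0$ is trivial, so we
rescale to $\|g_0\|=1$. By (G1)--(G3), except with probability $3Q^{1-n/2}$, each $S_j$ has
singular values in $[1/Q,Q]$ and $\sum_jS_jS_j^\top\succeq I$. Put
$t=\sum_j\|S_j^\top g_{j-1}\|^2=\lambda p\tilde\rho$. By \eqref{eq:iter},
$\|g_j-g_{j-1}\|\le Q^4\sqrt t$, and hence $\|S_j^\top g_0\|\le2Q^6\sqrt t$. Summing the squares
gives $1\le4Q^{13}t$. Therefore $\tilde\rho\ge Q^{-16}$.

Let $U_j$ hold an orthonormal basis of $\col(S_j)$. Then $g_j=R_j(H)g_{j-1}$, where
\[
R_j(H)=I-HU_j(U_j^\top HU_j)^{-1}U_j^\top.
\]
These maps are orthogonal projections for the $H^{-1}$ inner product, so their products
have norm at most $\sqrt Q$. If also $I\preceq H'\preceq QI$, then
$\|R_j(H)-R_j(H')\|\le2Q\|H-H'\|$. Take a net of the pairs $(H,g_0)$, of radius $Q^{-14}$ in
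each component and with at most $Q^{32n^2}$ points. Let $g_j'$ be the gradients generated
by a net point within this radius. Telescoping the products gives
$\|g_j-g_j'\|\le3Q^{-11}$. Thus $\|g_{j-1}-g_{j-1}'\|$ and $\|S_j^\top(g_{j-1}-g_{j-1}')\|$ are both
at most $\sqrt{\tilde\rho}$.

For a fixed net point, $g_{j-1}'$ is independent of $S_j$. Call $j$ \emph{short} if
$\|S_j^\top g_{j-1}'\|^2<e^{-17}p\|g_{j-1}'\|^2$. By (G4), this has conditional probability at
most $e^{-8p}$. So at least $\lambda/4$ indices are short with probability at most
$2^\lambda e^{-2\lambda p}\le e^{-\lambda p}$. Summed over the net, this is at most $Q^{-n^2}$.

At most $\lambda/4$ indices have $\|S_j^\top g_{j-1}\|^2>4p\tilde\rho$. Removing these and the
short indices leaves at least $\lambda/2$. Each remaining index satisfies
\[
\|g_{j-1}\|\le\sqrt{\tilde\rho}+(e^{17}/p)^{1/2}\big(2\sqrt{p\tilde\rho}+\sqrt{\tilde\rho}\big)
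\le C\sqrt{\tilde\rho}.
\]
In the original numbering, the last assertion follows from
$h_n\|e_k\|_H^2\le h_n\|e_i\|_H^2\le\|g_i\|^2$ for $i\le k$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have determined, up to a factor $\ell^2$, the worst-case cost of halving the optimality
gap with Gaussian column-space descent when a problem of full column rank may depend on
the seed. One seed attains the fresh-seed bound on all problems with $K\ge n^2\ell$,
including any such subproblem that an outer algorithm generates from it. Better
conditioned problems can be made polynomially slower, and about $\log_2(n\ell)$ private
bits remove this loss. Stopping is more fragile. The window that protects the moving
average is far longer than the $n$ forward products needed for an exact gradient, so a
solver with a public seed should confirm its stopping decision with fresh sketches or an
exact gradient.

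Our results are worst-case statements with unoptimized constants, and they do not show
that ordinary reuse of a seed produces hard problems. The lower bound is proved only for
constant accuracy. It remains open whether the dependence on $\epsilon$ and the logarithmic
factors in Theorem~\ref{thm:upper} are necessary, and whether \eqref{eq:law} extends to
sparse sketches and to rank-deficient problems.

\appendix
\section{Gaussian Estimates}\label{app:gauss}

Let $G\in\R^{N\times d}$ and $z\in\R^d$ have independent standard normal entries. Let
$Z\succeq0$ be a fixed $N\times N$ matrix, and let $t,\delta>0$.
\begin{enumerate}
\item[(G1)] $\pr\big(\|Z^{1/2}G\|>\sqrt{\tr Z}+\|Z\|^{1/2}(\sqrt d+t)\big)\le e^{-t^2/2}$.
\item[(G2)] If $N\ge d$, then $\pr\big(\sigma_{\min}(G)<\sqrt N-\sqrt d-t\big)\le e^{-t^2/2}$.
\item[(G3)] If $N\ge2d$, then $\pr\big(\sigma_{\min}(G)^2\le\delta N\big)\le(30\delta)^{N/4}$.
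\item[(G4)] For every $y\in\R^d$, $\pr\big(\|z+y\|^2\le\delta d\big)\le(e\delta)^{d/2}$.
\item[(G5)] For all $u,v\in\R^d$,
\[
\E(u^\top G^\top ZGv)^2=(u^\top v)^2(\tr Z)^2+\big(\|u\|^2\|v\|^2+(u^\top v)^2\big)\|Z\|_F^2.
\]
\end{enumerate}
Estimate (G1) combines Propositions 10.1 and 10.3 of \cite{halko}, and (G2) is Theorem
II.13 of \cite{davidson}. For (G4), multiply the maximum of the density by the volume of
the ball. This also gives (G3) when $d=1$. For $d\ge2$, (G3) follows from the bound
\[
\pr\Big(\sigma_{\min}(G)^{-1}\ge\frac{e\sqrt N\,t}{N-d+1}\Big)\le t^{-(N-d+1)}
\]
of Chen and Dongarra \cite{chen}; see \cite[Proposition A.3]{halko}. For (G5), diagonalize
$Z$ and use the independence of the rows of $G$.

\end{document}
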